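# Query-optimal estimation of the eigenvalues of a unitary channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many applications of an unknown $d$-dimensional unitary are needed to estimate all of its eigenvalues, up to a global phase, to error $\varepsilon\le 1/50$. Without the inverse, and at constant failure probability, the set of eigenvalues takes $\Theta(\frac d\varepsilon\log\min\{d,1/\varepsilon\})$ applications, and the eigenvalues with multiplicities take $\Theta(\frac d\varepsilon\log d)$. When $d\to\infty$ and $d\varepsilon\to0$, both numbers equal $(\frac1\pi+o(1))\frac{d\log d}{\varepsilon}$. With the inverse, the two complexities are $\Theta(\sqrt{d\min\{d,1/\varepsilon\}}/\varepsilon)$ and $\Theta(d/\varepsilon)$.

Haah, Kothari, O'Donnell, and Tang solved the first problem with $O(\frac d\varepsilon\log^2d)$ applications at failure probability $d^{-100}$. Our results show that exactly one of these logarithms can be removed, and that this takes no extra quantum space. The lower bounds allow controlled queries and arbitrary ancillas.

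## 1 Introduction

The eigenvalues of a time evolution record the energy levels of the system, and an experiment often needs only these. Learning a whole unitary $Z\in\mathsf U(d)$ to error $\varepsilon$ takes $\Theta(d^2/\varepsilon)$ queries [HKOT23]. Appendix B of that paper shows that the set of eigenvalues is much cheaper, but gives no lower bound for it and does not recover multiplicities.

We find the query complexity of three spectral problems. Let $\theta_1,\dots,\theta_d$ be the eigenphases of $Z$. Each problem has an accuracy $\varepsilon$, a failure probability $\eta$, and a size parameter $k$.

- **Set.** Output a finite set within Hausdorff distance $\varepsilon$ of $\{\theta_j+\tau\}_j$, for some $\tau$. This is the problem of [HKOT23]. Here $k=\min\{d,1/\varepsilon\}$.
- **Multiset.** Output $\phi_1,\dots,\phi_d$ with $\max_j|\phi_j-\theta_{\sigma(j)}-\tau|\le\varepsilon$, for some permutation $\sigma$ and some $\tau$. Here $k=d$.
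- **Count.** Fix a nonconstant $f:\{0,\dots,d\}\to\{0,1\}$. We have controlled access to $Z$, and every eigenphase is promised to be at least $\varepsilon$ from $0$ and $\pi$. Output $f$ of the number of eigenphases in $(0,\pi)$. Here $k$ is the largest value of $\min\{j,d+1-j\}$ with $f(j-1)\ne f(j)$.

A *forward* query applies $Z$ or its controlled version. An *inverse* query does the same for $Z^\dagger$.

**Theorem 1.1 (Upper bound).** *Let $d\ge2$, $0<\varepsilon\le\frac1{50}$, and $0<\eta\le\frac13$. The following algorithms exist, and only those for Count use controlled queries.*

1. (Forward queries) *Each problem can be solved with $O(\frac d\varepsilon\log\frac k\eta)$ forward queries.*
2. (Space) *For Set with $\eta\ge e^{-100d}$, this bound is achieved with two qudits and one qubit.*
3. (Leading constant) *For fixed $\eta$ and $d\to\infty$, Set and Multiset can be solved with $(\frac1\pi+o(1))\frac{d\log d}\varepsilon$ forward queries.*
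4. (Inverse queries) *For $\eta=\frac13$, each problem can be solved with $O(\sqrt{dk}/\varepsilon)$ forward and inverse queries.*

**Theorem 1.2 (Lower bound).** *For the same range of parameters, the following hold even if $Z$ is diagonal and the algorithm has controlled queries and arbitrary ancillas.*

1. (Forward queries) *Without inverse queries, each problem requires $\Omega(\frac d\varepsilon\log\frac k\eta)$ queries.*
2. (Leading constant) *Without inverse queries, for fixed $\eta$, $d\to\infty$, and $d\varepsilon\to0$, Set and Multiset require $(\frac1\pi-o(1))\frac{d\log d}\varepsilon$ queries.*
3. (Inverse queries) *With inverse queries, each problem requires $\Omega(\sqrt{dk}/\varepsilon)$ queries.*

The factor $\log k$ looks like the cost of a union bound, which quantum algorithms can usually avoid. Theorem 1.2 shows that without the inverse they cannot.

**Notation.** Logarithms are natural. Phases lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|t|$ is the distance from $t$ to $0$. The symbol $\mathbf E_t$ denotes the uniform average over $\mathbb T$. We put $m=\min\{d,1/\varepsilon\}$ and $D_\theta=\operatorname{diag}(e^{i\theta_j})$. Queries to $D_\theta$ are always controlled. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its binary version.

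### 1.1 Preliminaries: Queries and the Poisson kernel

An algorithm alternates fixed unitaries on a finite-dimensional space with queries, and then measures. Intermediate measurements can be deferred. We count queries in the worst case.

For a parameter $\lambda>0$, let $R=e^\lambda$ and
$$P(t)=\frac{\sinh\lambda}{\cosh\lambda-\cos t}.$$
Then $P(t-\theta)$ is the Poisson kernel of the disc of radius $R$ at the point $e^{i\theta}$. The function $P$ has average $1$ and decreases in $|t|$. For $\lambda,|t|\le1$ it is $\Theta(\lambda/(\lambda^2+t^2))$. For $0<a<\pi$, its tail is
$$\Gamma(a):=\mathbf E_t\,P(t)1_{|t|>a}=\frac2\pi\arctan\Big(\tanh\frac\lambda2\cot\frac a2\Big)\le\frac{2\lambda}{\pi a}.\tag{1}$$

We use a form of the classical two-constants theorem.

**Lemma 1.3.** *Let $h$ be a polynomial and $K\ge1$. If $C\subseteq\mathbb T$ satisfies $\mathbf E_tP(t-\theta)1_C(t)\ge\alpha$, then*
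$$K^\alpha|h(e^{i\theta})|^2\le\mathbf E_t\,P(t-\theta)K^{1_C(t)}|h(Re^{it})|^2.$$

*Proof.* Since $\log|h|$ is subharmonic, the logarithm of the left side is at most $\mathbf E_tP(t-\theta)\log\big(K^{1_C(t)}|h(Re^{it})|^2\big)$. Apply Jensen's inequality. ∎

### 1.2 Prior work

**Comparison to [HKOT23].** Their Theorem B.2 solves Set for $\eta=d^{-100}$ with $O(\frac d\varepsilon\log^2d)$ forward queries, two qudits, and one qubit. At that failure probability our theorems give $\Theta(\frac d\varepsilon\log d)$ in the same space. We reuse their method of replacing control by a reference eigenvector.

**Other spectral problems.** Hillery and Bužek [HB01] proposed running phase estimation on the antisymmetric state. Their idea and a union bound already give the order of our forward upper bound for Multiset, though not its constant.

With inverses, $O(\sqrt d/\varepsilon)$ queries suffice to estimate the largest eigenphase of a spectrum confined to a fixed arc [JW26]. The same number suffices for the diamond distance between two unitaries [BW26], matching a lower bound of Jeon and Oh [JO26].

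**Lower bounds without inverses.** Tang and Wright [TW25] showed that amplitude amplification and estimation need the inverse in high dimension. Allen, Caro, Chen, Gur, and Lowe [ACCGL26] proved related separations, including a bound linear in $d$ for search with coherent errors. Schmidhuber and Harrow [SH26] showed that full tomography takes $\Theta(d(d+\log\frac1\eta)/\varepsilon)$ uncontrolled forward queries.

The loss of Grover's speedup and a term $\frac d\varepsilon\log\frac1\eta$ thus have precedents. To our knowledge, no lower bound growing faster than $d/\varepsilon$ was known for these spectral problems at constant $\eta$.

**Noisy bits.** Feige, Raghavan, Peleg, and Upfal [FRPU94] showed that testing whether $d$ noisy bits contain $k\le d/2$ ones takes $\Theta(d\log\frac k\eta)$ classical queries. Quantum algorithms that can invert their subroutines avoid such logarithms [BNRW07]. Our forward bound for Count equals the classical bound, at a price of $1/\varepsilon$ per noisy bit.

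### 1.3 Techniques

**Algorithms.** For Set, we use cheap estimates to discard eigenvalues that have already been found. For Multiset, we run $d$ phase estimations whose lengths are in superposition and share one query budget. This sharing gives the constant $1/\pi$.

**Lower bounds.** On a diagonal input, the amplitudes of a forward algorithm are polynomials in the eigenvalues. We use this in two ways.

First, a boundary version of Jensen's formula bounds the total relative entropy that the algorithm can produce against changes of a single phase. The scalar identity behind this is the polynomial case of the angular derivative formula of Ahern and Clark [AC74]. This settles Set.

Second, we bound amplitudes by their values on a slightly larger circle. This costs a factor $e^\lambda$ per query and gives an inequality that tensorizes over the eigenvalues. Exponential discounting plays a similar role in classical direct product theorems [BB25]. This settles Count, Multiset, and the constant.

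### 1.4 Discussion

**Space and gates.** Our Multiset algorithms use $d$ qudits and further registers. We do not know whether forward queries and $O(1)$ qudits can recover multiplicities with $o(d^2/\varepsilon)$ queries for every $\varepsilon$. We have not optimized gate counts.

**Leading constants.** We do not determine the constant when $\varepsilon=\Omega(1/d)$, or when inverse queries are allowed.

## 2 Estimation using $O(\frac d\varepsilon\log\frac k\eta)$ forward applications

This section proves parts 1–3 of Theorem 1.1.

### 2.1 Key lemma: Removing the eigenbasis

**Lemma 2.1.** *An algorithm for diagonal unitaries can be run on the phases $(\theta_{\sigma(j)}+\tau)_j$, for a uniformly random permutation $\sigma$, using equally many forward and inverse queries to $Z$. With uncontrolled queries, $\tau=-\theta_{\sigma(1)}$. With controlled queries, $\tau=0$.*

*Proof.* Prepare $d$ extra qudits in the antisymmetric state. For an orthonormal eigenbasis $(v_j)$ of $Z$, this state equals, up to a phase,
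$$\frac1{\sqrt{d!}}\sum_\sigma\operatorname{sgn}(\sigma)\,v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(d)}.$$
To answer a query with control bit $c$ and index $j$, use controlled swaps to apply $Z$ to qudit $j$ if $c=1$ and to qudit $1$ if $c=0$. Branch $\sigma$ acquires the phase $e^{i\theta_{\sigma(1)}}e^{ic(\theta_{\sigma(j)}-\theta_{\sigma(1)})}$. The branches remain orthogonal, so the first factor is unobservable. With controlled access, do nothing when $c=0$. Inverse queries are handled in the same way. ∎

### 2.2 Eigenvalues with multiplicities

**Proposition 2.2.** *Let $0<\gamma\le\frac1{10}$ and $\varepsilon,\eta\in(0,1)$. Every phase of $D_\theta$ can be estimated to within $\varepsilon$, with total failure probability at most $\eta$, using*
$$(1+O(\gamma))\frac{d\log(4d/\eta)}{\pi\varepsilon}+O\Big(\frac d{\gamma^4\varepsilon}+\frac{\log(4/\eta)}{\gamma^2\varepsilon}\Big)$$
*forward queries.*

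*Proof.* Put $\lambda=\gamma^2\varepsilon$, $N=\lceil1/(\gamma^4\varepsilon)\rceil$, and $K=(4d/\eta)^{1/(1-2\gamma)}$. Let $C=\{t:|t|>(1-\gamma)\varepsilon\}$, and define
$$g(z)=\frac1{\sqrt N}\sum_{n=0}^{N-1}z^n,\qquad F(z)=\exp\Big(-\frac{\log K}2\,\mathbf E_t\,1_C(t)\frac{Re^{it}+z}{Re^{it}-z}\Big).$$
On $|z|<R$, the function $F$ is analytic and bounded by $1$. Moreover $|F(e^{is})|^2=K^{-a(s)}$, where $a(s)=\mathbf E_tP(t-s)1_C(t)$.

By (1), we have $a(s)\ge1-\gamma$ for $|s|\ge\varepsilon$, and $a(s)\le\frac{2\gamma^2}{\pi(1-2\gamma)}$ for $|s|\le\gamma\varepsilon$. The density $|g(e^{is})|^2\le1/(N\sin^2(s/2))$ has mass at most $2\gamma^3$ on $|s|>\gamma\varepsilon$. Hence
$$\bar a:=\mathbf E_s|g(e^{is})|^2a(s)\le\frac{2\gamma^2}{\pi(1-2\gamma)}+2\gamma^3\le\gamma.$$

Let $w(z)=\sum_{n\ge0}w_nz^n$ be $gF$, normalized in $L^2$ of the unit circle. By Jensen's inequality, $\mathbf E_s|gF(e^{is})|^2\ge K^{-\bar a}$. Therefore
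$$\mathbf E_s|w(e^{is})|^21_{|s|>\varepsilon}\le K^{2\gamma-1}=\frac\eta{4d},\qquad\sum_n|w_n|^2R^{2n}\le K^{\bar a}R^{2N}.$$
The second bound follows from Parseval's identity on circles whose radius increases to $R$.

Let $W(z)=\prod_{j=1}^dw(z_j)$, and set
$$Q=\Big\lceil dN+\frac{d\bar a\log K}{2\lambda}+\frac{\log(4/\eta)}\lambda\Big\rceil,$$
which has the claimed size. The coefficients of $W$ of total degree above $Q$ have squared norm at most $R^{-2Q}(K^{\bar a}R^{2N})^d\le(\eta/4)^2$. Delete them and renormalize, obtaining $W'$.

Prepare $\sum_nW'_n|n_1,\dots,n_d\rangle$. Direct the $\ell$th query to the index $j$ with $n_1+\dots+n_{j-1}<\ell\le n_1+\dots+n_j$, and switch it off if there is no such index. After $Q$ queries, $|n\rangle$ has acquired the phase $e^{in\cdot\theta}$.

Measure each register in the $M$-point Fourier basis, where $M>Q$. A grid point $\phi$ occurs with probability $M^{-d}|W'(e^{i(\theta-\phi)})|^2$. As $M\to\infty$, the failure probability converges, uniformly in $\theta$, to the mass of $|W'|^2$ outside $[-\varepsilon,\varepsilon]^d$. For $W$ this mass is at most $\eta/4$, and the states $W$ and $W'$ are within trace distance $\eta/4$. A large $M$ therefore suffices. ∎

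With Lemma 2.1, taking $\gamma=1/10$ proves part 1 for Multiset. A solution to Multiset also solves Set, so taking $\gamma=(\log d)^{-1/5}$ proves part 3. We also obtain part 1 for Set when $\eta<e^{-100d}$, since then $\log(d/\eta)=O(\log(1/\eta))$.

### 2.3 The set of eigenvalues in small space

We use [HKOT23, Proposition B.3]. Given two eigenvectors and one more qubit, it estimates their phase difference to within $a$, with failure probability at most $\delta$, using $O(\log(1/\delta)/a)$ uncontrolled forward queries. It preserves both eigenvectors.

Assume $\eta\ge e^{-100d}$. A maximally mixed qudit is a uniformly random eigenvector. Keep one such qudit as a reference, and measure all phases relative to it. For a large constant $C$, let $S=\lceil Cd\log(m/\eta)\rceil$ and $L=\lceil C\log(d/\eta)\rceil$.

> **Algorithm 1.** Start with an empty list $\Lambda$. Repeat $S$ times: prepare a new maximally mixed qudit (a *sample*), set $c=1$, and perform the following *step* until $c=0$.
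>
> - With probability $1/L$, make a *fine* estimate, with accuracy $\varepsilon/8$ and failure probability $e^{-L}$. Add it to $\Lambda$ and set $c=0$.
> - Otherwise, make an estimate with accuracy $\varepsilon/4$ and failure probability $1/4$. Decrement $c$ if it is within $3\varepsilon/4$ of a point of $\Lambda$, and increment $c$ if not.
>
> Output $\Lambda$.

*Correctness.* There are at most $S$ fine estimates. They are all accurate except with probability $Se^{-L}\le\eta/8$.

Choose a maximal $\varepsilon/4$-separated set of eigenphases. It has $O(m)$ elements. While one of them is more than $\varepsilon$ from $\Lambda$, each sample has that phase with probability at least $1/d$. The counter then moves upward with probability at least $3/4$ per move, so it reaches zero by decrements with probability at most $1/3$. Otherwise the sample ends with a fine estimate.

This phase therefore remains more than $\varepsilon$ from $\Lambda$ with probability at most $(1-\frac1{3d})^S$. A union bound shows that the Hausdorff error is at most $5\varepsilon/4$, except with total probability $\eta/4$. Rescaling $\varepsilon$ removes the factor $5/4$.

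*Cost.* Call a sample *near* if its phase is within $\varepsilon/2$ of $\Lambda$ when it is prepared. Score a step on a near sample $-1$ if it increments $c$, and $+1$ otherwise. Each score has conditional mean at least $1/2$, and the running total never exceeds $S$. By Azuma's inequality, there are at most $4S$ such steps except with probability $e^{-S/8}\le\eta/8$.

A step on any other sample is an accurate fine estimate with conditional probability at least $1/(2L)$. The phases at which this happens are pairwise more than $3\varepsilon/8$ apart, so it happens $O(m)$ times. By a Chernoff bound, there are $O(L(m+\log\frac1\eta))$ such steps except with probability $\eta/8$.

Since $m\log(d/m)\le d$ and $L=O(d)$, the total number of steps is then at most some $N=O(d\log\frac m\eta)$. Except with probability $\eta/8$, only $O(N/L+\log\frac1\eta)$ of the first $N$ steps are fine. A fine step costs $O(L/\varepsilon)$ queries and any other step costs $O(1/\varepsilon)$. We may therefore abort after $O(\frac d\varepsilon\log\frac m\eta)$ queries, with total failure probability below $\eta$. This proves parts 1 and 2 for Set. ∎

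### 2.4 Counting

We use the random walk method of [FRPU94]. By Lemma 2.1, assume the input is $D_\theta$. Let $x_j$ indicate whether $\theta_j\in(0,\pi)$. Phase estimation reads $x_j$ with error probability at most $1/4$ using $O(1/\varepsilon)$ queries. Since $f$ is constant on $\{k,\dots,d-k\}$, it suffices to compute $\min\{|x|,k\}$ and, symmetrically, $\min\{d-|x|,k\}$.

Let $a=\lceil\log_3(8k/\eta)\rceil$ and $b=\lceil\log_3(8d/\eta)\rceil$. For each $j$ in turn, read $x_j$ until zeros lead by $a$ or ones lead by $b$, and declare the leading value. Stop once $k$ ones have been declared. The result is correct unless some zero, or one of the first $k$ ones, is misdeclared. This has probability at most $d3^{-b}+k3^{-a}\le\eta/4$.

Correct reads never outnumber incorrect reads by more than $da+kb$. By Azuma's inequality, $O(da+kb)=O(d\log\frac k\eta)$ reads suffice except with probability $\eta/4$. Running this procedure for both counts proves part 1 for Count. ∎

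## 3 Estimation using $O(\sqrt{dk}/\varepsilon)$ applications with the inverse

Let $\Sigma\subset\mathbb T$ consist of $\lceil2\pi/\varepsilon\rceil$ equally spaced points. The next lemma runs any ordinary query algorithm on the rounded phases, with no logarithmic overhead. It uses Zhandry's lazy sampling [Zha19] and the state conversion algorithm of Belovs and Yolcu [Bel15, BY23].

**Lemma 3.1.** *There is a randomized rounding $\mathbb T\to\Sigma$ that always moves a point by less than $\varepsilon$ and has the following property. Let $x\in\Sigma^d$ consist of independent roundings of the $\theta_j$. The output of any $T$-query quantum algorithm on $x$ can be sampled, to total variation distance $0.01$, with $O(T/\varepsilon)$ forward and inverse queries to $D_\theta$.*

*Proof.* As $s$ moves between adjacent grid points $x$ and $x'$, let a real unit vector $c(s)$ rotate smoothly from $|x\rangle$ to $|x'\rangle$, staying constant near the endpoints. Round $s$ by measuring $c(s)$.

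Add a basis vector $|\bot\rangle$, and let $V(s)$ be the reflection exchanging $|\bot\rangle$ and $c(s)$. Using the same profile on every grid interval gives $\|V'\|=O(1/\varepsilon)$ and $\|V''\|=O(1/\varepsilon^2)$.

*An ideal circuit.* Give each index $j$ a register in state $|\bot\rangle$. Answer a query to $j$ by applying $V(\theta_j)$ to that register, reading it coherently, and applying $V(\theta_j)$ again. This is the reading operation conjugated by $\bigotimes_jV(\theta_j)$, and consecutive conjugations cancel. The circuit therefore has the same output as the algorithm run on the random string $x$.

Let $\xi$ and $\psi_\theta$ be its initial and final states. Let $\psi_{\theta,\ell,j}$ be the component with index $j$ just before the $\ell$th of its $2T$ uses of $V$. Telescoping gives
$$1-\langle\psi_\theta,\psi_{\theta'}\rangle=\sum_{\ell,j}\big(1-e^{i(\theta_j'-\theta_j)}\big)\langle\psi_{\theta,\ell,j},\Delta(\theta_j,\theta'_j)\psi_{\theta',\ell,j}\rangle,$$
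where $\Delta(s,t)=(I-V(s)V(t))/(1-e^{i(t-s)})$.

*Factoring $\Delta$.* The singularity at $t=s$ is removable, and the bounds on $V$ give
$$\|\Delta(s,t)\|+\varepsilon\|\partial_t\Delta(s,t)\|=O\big(\min\{1/\varepsilon,1/|t-s|\}\big).$$
The square of the right side has integral $O(1/\varepsilon)$ over $t$. Integration by parts gives
$$\Delta(s,s')=\int\big[\Delta(s,t)\,m_0(s',t)+\varepsilon\,\partial_t\Delta(s,t)\,m_1(s',t)\big]dt,$$
where $m_0=1/\varepsilon$ and $m_1=(t-s'-\varepsilon)/\varepsilon^2$ for $t\in[s',s'+\varepsilon]$, and both vanish elsewhere.

Define square-integrable functions of $(\ell,j,t)$ by
$$a_\theta=\big(\Delta(\theta_j,t)^\dagger\psi_{\theta,\ell,j},\ \varepsilon\,\partial_t\Delta(\theta_j,t)^\dagger\psi_{\theta,\ell,j}\big),\qquad b_\theta=\big(m_0(\theta_j,t)\psi_{\theta,\ell,j},\ m_1(\theta_j,t)\psi_{\theta,\ell,j}\big).$$
Both have squared norm $O(T/\varepsilon)$. With $D_\theta$ acting on the index $j$,
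$$1-\langle\psi_\theta,\psi_{\theta'}\rangle=\langle a_\theta,b_{\theta'}\rangle-\langle D_\theta a_\theta,D_{\theta'}b_{\theta'}\rangle.\tag{2}$$

*The algorithm.* Put $u_\theta=(a_\theta+b_\theta)/2$ and $v_\theta=(a_\theta-b_\theta)/2$. Average (2) with the identity obtained by exchanging $\theta,\theta'$ and conjugating. The result says that the families
$$\xi\oplus D_\theta u_\theta\oplus v_\theta\qquad\text{and}\qquad\psi_\theta\oplus u_\theta\oplus D_\theta v_\theta$$
have the same inner products. After enlarging the space, one fixed unitary maps the first family to the second. So, with $\kappa_\theta=u_\theta\oplus D_\theta v_\theta$, one forward and one inverse query implement $\xi\oplus\kappa_\theta\mapsto\psi_\theta\oplus\kappa_\theta$.

Apply this operation to each of $J$ copies of $\xi$ in turn. It maps
$$J^{-1/2}(\xi\oplus\dots\oplus\xi\oplus\kappa_\theta)\mapsto J^{-1/2}(\psi_\theta\oplus\dots\oplus\psi_\theta\oplus\kappa_\theta).$$
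Dropping $\kappa_\theta$ on both sides gives a known initial state and the desired final state, with error at most $2\|\kappa_\theta\|/\sqrt J$. Thus $J=O(T/\varepsilon)$ suffices. The states of this algorithm are trigonometric polynomials in $\theta$, so it can be restricted to a finite-dimensional space. ∎

*Proof of Theorem 1.1, part 4.* By Lemmas 2.1 and 3.1, it suffices to solve each problem for a string $x\in\Sigma^d$, with success probability $0.9$.

- Multiset takes $d$ queries, by reading all of $x$.
- Count takes $O(\sqrt{dk})$ queries, by the algorithm for symmetric Boolean functions in [BBCMW01].
- For Set, search repeatedly for an entry with a new value, as in [DHHM06]. While $\ell$ values remain undiscovered, this takes $O(\sqrt{d/\ell})$ expected queries [BBHT98]. There are $O(m)$ values, so by Markov's inequality we may stop after $O(\sqrt{dm})$ queries. ∎

## 4 Lower bounds

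This section proves Theorem 1.2. Throughout, $B=[5\varepsilon,10\varepsilon]$.

### 4.1 Hard instances

Suppose that one eigenphase is $0$ and all lie in $[0,1]$. A correct output for Set or Multiset then lies in an arc shorter than $\pi$, and its first point is within $\varepsilon$ of $\tau$. Subtracting this point gives an *aligned* output, which is correct with $\tau=0$ and error $2\varepsilon$.

**Blocks.** Take $r=\min\{d-1,\lfloor1/(20\varepsilon)\rfloor\}$ disjoint blocks of $b=\lfloor(d-1)/r\rfloor$ indices. Then $r=\Omega(m)$ and $rb=\Omega(d)$. Give the indices in block $\ell$ the phase $15\varepsilon\ell$, and give all remaining indices the phase $0$.

To encode $u\in\{0,1\}^r$, choose a uniform index in each block with $u_\ell=1$ and increase its phase by a uniform element of $B$. All choices are independent. An aligned output for Set determines $u$, because it meets $15\varepsilon\ell+[3\varepsilon,12\varepsilon]$ exactly when $u_\ell=1$.

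**Thresholds.** For $1\le k\le(n+1)/2$, the problem $\mathrm{Th}(n,k)$ has $n$ phases in $\{0\}\cup B$. It asks whether $k-1$ or $k$ of them are nonzero.

Appending a zero phase and aligning reduces $\mathrm{Th}(d-1,\lceil\frac{d-1}2\rceil)$ to Multiset. To reduce $\mathrm{Th}(d,k)$ to Count, add $-2\varepsilon$ to all phases if $f(k-1)\ne f(k)$. Otherwise $f(d-k)\ne f(d-k+1)$, and we add $\pi-2\varepsilon$. Known phase shifts cost no queries.

### 4.2 Bound for the set of eigenvalues

Fix an algorithm making $Q$ forward queries to a diagonal unitary. Substitute $\operatorname{diag}(z)$ for the oracle, and call the final vector $\psi(z)$. Its coordinates $\psi_y(z)$ are polynomials of degree at most $Q$. If all $|z_j|=R\ge1$, each query has operator norm at most $R$, so
$$\|\psi(z)\|\le R^Q.\tag{3}$$
Let $p_\theta(y)=|\psi_y(e^{i\theta})|^2$ be the distribution of the measurement outcome.

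**Lemma 4.1.** *For every $\theta$,*
$$\sum_j\mathbf E_s\frac{\mathrm{KL}(p_\theta\,\|\,p_{\theta+se_j})}{|1-e^{is}|^2}\le Q.$$

*Proof.* For a polynomial $h(w)$ with $h(1)\ne0$, define
$$I(h)=\mathbf E_s\frac{\log|h(1)|^2-\log|h(e^{is})|^2}{|1-e^{is}|^2},$$
as a principal value at $s=0$. We claim that $I(h)\le\operatorname{Re}(h'(1)/h(1))$. Both sides add over products and vanish on constants, so it suffices to treat linear factors.

For $|c|<1$, expand the logarithm, symmetrize in $s$, and use $\mathbf E_s\frac{1-\cos ns}{|1-e^{is}|^2}=\frac n2$. This gives
$$I(1-cw)=-\operatorname{Re}\sum_{n\ge1}c^n=-\operatorname{Re}\frac c{1-c}.$$
The formula extends to $|c|=1$, $c\ne1$, by radial limits. Indeed, the symmetrized integrand stays bounded near $s=0$ and has an integrable logarithmic majorant elsewhere. So the claim holds with equality for a root of modulus at least $1$.

For a root $a$ with $|a|<1$, we have $|w-a|=|1-\bar aw|$ on the unit circle. Hence
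$$\operatorname{Re}\frac1{1-a}-I(w-a)=\frac{1-|a|^2}{|1-a|^2}\ge0,$$
which proves the claim.

Let $z=e^{i\theta}$. Apply the claim to $h(w)=\psi_y(z_1,\dots,wz_j,\dots)$ whenever $p_\theta(y)>0$. Multiply by $p_\theta(y)$ and sum over $y$ and $j$. Relative entropy is nonnegative, so the principal values become ordinary integrals. The right side becomes
$$\operatorname{Re}\Big\langle\psi(z),\sum_jz_j\partial_j\psi(z)\Big\rangle=\frac{\mathrm d}{\mathrm dR}\|\psi(Rz)\|\Big|_{R=1},$$
which is at most $Q$ by (3). ∎

We will also use that $\mathrm{kl}(\frac23\|\beta)=\Omega(\log\frac1\beta)$ for $0<\beta\le\frac13$.

*Proof of Theorem 1.2, part 1, for Set.* Use the block instance, and let $P_u$ be the distribution of the decoded string when $u$ is encoded. If $u_\ell=0$, the input for $u+e_\ell$ is obtained from that for $u$ by shifting a uniform index of block $\ell$ by a uniform $s\in B$. On $B$ we have $|1-e^{is}|^2\le100\varepsilon^2$. Lemma 4.1, convexity, and data processing give
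$$\sum_{\ell:u_\ell=0}\mathrm{KL}(P_u\|P_{u+e_\ell})\le\frac{2\pi\cdot100\varepsilon^2}{5\varepsilon b}Q=\frac{40\pi\varepsilon Q}b.$$
The average divergence over the $r2^{r-1}$ edges $(u,u+e_\ell)$ of the cube is thus at most $80\pi\varepsilon Q/(rb)$.

On the other hand, $P_u(u)\ge2/3$ and $P_{u+e_\ell}(u)\le\eta$. Each $P_v$ puts total mass at most $\eta$ on wrong strings. So the edge average $\beta$ of $P_{u+e_\ell}(u)$ satisfies
$$\beta\le\min\{\eta,2\eta/r\}\le\sqrt{\eta/r}.$$
By data processing and convexity, the average divergence is at least $\mathrm{kl}(\frac23\|\beta)=\Omega(\log\frac r\eta)$. Comparing the two bounds gives $Q=\Omega(\frac d\varepsilon\log\frac m\eta)$. ∎

### 4.3 Bound for counting and multiplicities

The factor $\log r$ above came from having $r$ output bits. A threshold has only one, so we need a different argument. For a positive continuous function $\nu$ on $\mathbb T$, write
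$$\|h\|_\nu^2=\mathbf E_t\,\nu(t)|h(Re^{it})|^2.$$

**Lemma 4.2.** *Suppose the input has $n$ phases. Let $A_{y,j}$ be sesquilinear forms on univariate polynomials with $|A_{y,j}(g,h)|\le\|g\|_\nu\|h\|_\nu$. Then*
$$\sum_y\big|(A_{y,1}\otimes\dots\otimes A_{y,n})(\psi_y,\psi_y)\big|\le e^{2\lambda Q}(\mathbf E_t\nu(t))^n.$$

*Proof.* On polynomials of degree at most $Q$, with norm $\|\cdot\|_\nu$, each form is represented by a contraction. A tensor product of contractions is a contraction. So the $y$th term is at most the average of $|\psi_y(Re^{it})|^2\prod_j\nu(t_j)$ over $t\in\mathbb T^n$. Sum over $y$ and apply (3). ∎

Now draw the $n$ phases independently. Each is $0$ with probability $1-p$ and uniform on $B$ with probability $p\le1/2$. Let $X$ be the number of nonzero phases, and let $y$ be the algorithm's outcome.

**Lemma 4.3.** *There are universal constants $c_1,c_2>0$ with the following property. Suppose $0<\lambda\le\varepsilon$ and $K:=c_1p\varepsilon/\lambda\ge1$. Then for every real $\zeta$ and every function $G$ with $|G|\le1$,*
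$$\big|\mathbf E[G(y)e^{i\zeta X}]\big|\le\exp\Big(2\lambda Q-c_2\frac{n\lambda}\varepsilon\sin^2(\zeta/2)\log K\Big).$$

*Proof.* Let $\nu_0=P$ and $\nu_1(t)=\mathbf E_{s\in B}P(t-s)$, with corresponding norms $\|\cdot\|_0$ and $\|\cdot\|_1$. On $B$, we have $\nu_0=\Theta(\lambda/\varepsilon^2)$ and $\nu_1=\Omega(1/\varepsilon)$. For small $c_1$ this gives $K\nu_0\le p\nu_1$ on $B$. Also $\alpha:=\mathbf E_t\nu_0(t)1_B(t)=\Theta(\lambda/\varepsilon)$.

Lemma 1.3, first with $C$ empty and then with $C=B$, gives
$$|h(1)|^2\le\|h\|_0^2,\qquad\mathbf E_{s\in B}|h(e^{is})|^2\le\|h\|_1^2,\qquad K^\alpha|h(1)|^2\le\|h\|_0^2+p\|h\|_1^2.\tag{4}$$

The expectation in the lemma equals $\sum_yG(y)A^{\otimes n}(\psi_y,\psi_y)$, where
$$A(g,h)=(1-p)\overline{g(1)}h(1)+pe^{i\zeta}\,\mathbf E_{s\in B}\overline{g(e^{is})}h(e^{is}).$$
Put $u=(e^{i\zeta}h+g)/2$ and $v=(e^{i\zeta}h-g)/2$. Pointwise,
$$\operatorname{Re}(e^{i\zeta}\bar gh)=|u|^2-|v|^2\le|u|^2.$$
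Let $\kappa=\cos^2(\zeta/2)+K^{-\alpha}\sin^2(\zeta/2)\le1$. By Cauchy–Schwarz,
$$\operatorname{Re}(\bar gh)\le\Big|\frac{g+h}2\Big|^2=\Big|\frac{e^{-i\zeta}+1}2u+\frac{e^{-i\zeta}-1}2v\Big|^2\le\kappa\big(|u|^2+K^\alpha|v|^2\big).$$

Set $\nu=(1-p)\kappa\nu_0+p\nu_1$. These two inequalities and (4) give
$$\begin{aligned}\operatorname{Re}A(g,h)&\le(1-p)\kappa\big(\|u\|_0^2+\|v\|_0^2+p\|v\|_1^2\big)+p\|u\|_1^2\\&\le\|u\|_\nu^2+\|v\|_\nu^2=\tfrac12\big(\|g\|_\nu^2+\|h\|_\nu^2\big).\end{aligned}$$
Multiplying $g$ and $h$ by suitable complex scalars yields $|A(g,h)|\le\|g\|_\nu\|h\|_\nu$. Finally,
$$\mathbf E_t\nu(t)=1-(1-p)\sin^2(\zeta/2)(1-K^{-\alpha}).$$
Since $\alpha\log K=O(1)$, we have $1-K^{-\alpha}=\Omega(\alpha\log K)$. Lemma 4.2 completes the proof. ∎

**Proposition 4.4.** *Solving $\mathrm{Th}(n,k)$ with failure probability $\eta\le1/3$ takes $\Omega(\frac n\varepsilon\log\frac k\eta)$ forward queries.*

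*Proof.* Fix an input with $k-1$ nonzero phases. Moving any of its at least $n/2$ zero phases into $B$ changes the answer, and so produces divergence at least $\mathrm{kl}(\frac23\|\eta)$. Lemma 4.1 gives $Q=\Omega(\frac n\varepsilon\log\frac1\eta)$. It remains to prove $Q=\Omega(\frac n\varepsilon\log k)$ for all sufficiently large $k$.

Take $p=k/(n+1)$. Then $k-1$ and $k$ are both modes of $X$. Their common probability $\mu$ is $\Omega(1/\sqrt k)$ by Chebyshev's inequality, since $X$ has variance at most $k$.

Let $G=1$ if the algorithm answers $k$, and $G=-1$ otherwise. Define
$$a_\ell=\mathbf E[G(y)1_{X=\ell}],\qquad\hat a(\zeta)=\sum_\ell a_\ell e^{i\ell\zeta}.$$
Then $|a_\ell|\le\mu$ for all $\ell$, and correctness gives
$$\tfrac23\mu\le a_k-a_{k-1}=\mathbf E_\zeta\,\hat a(\zeta)e^{-ik\zeta}(1-e^{i\zeta}).\tag{5}$$

We first show that low frequencies cannot account for this jump. For a small $\delta>0$, let $\chi$ equal $1$ on $|\zeta|\le\delta$, equal $0$ on $|\zeta|\ge2\delta$, and be linear in between. The function $q=\chi\cdot(1-e^{i\zeta})$ satisfies $|q|\le2\delta$ and $|q'|\le3$ almost everywhere. By Cauchy–Schwarz and Parseval's identity, its Fourier coefficients obey
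$$\sum_\ell|q_\ell|\le\Big(\sum_\ell\frac1{1+\delta^2\ell^2}\Big)^{1/2}\Big(\mathbf E_\zeta\big[|q|^2+\delta^2|q'|^2\big]\Big)^{1/2}=O(\delta).$$
Fix a constant $\delta$ that makes this sum at most $1/3$. The part of (5) weighted by $\chi$ equals $\sum_\ell q_\ell a_{k-\ell}$, which has modulus at most $\mu/3$. Hence $|\hat a(\zeta)|\ge\mu/6$ for some $|\zeta|\ge\delta$.

Apply Lemma 4.3 at this $\zeta$, with $\lambda=\varepsilon\sqrt k/(n+1)$ and thus $K=c_1\sqrt k$. We obtain
$$Q\ge\frac{c_2n}{2\varepsilon}\sin^2(\delta/2)\log(c_1\sqrt k)-\frac{n+1}{2\varepsilon\sqrt k}\log\frac6\mu.$$
For large $k$ this is $\Omega(\frac n\varepsilon\log k)$. ∎

By the reductions in Section 4.1, this proves part 1 of Theorem 1.2 for Count and Multiset.

### 4.4 The constant $1/\pi$

**Lemma 4.5.** *Fix $0<\gamma<1$, and let $d\to\infty$ and $\varepsilon\to0$. Suppose a forward algorithm, given $D_\theta$ with $\theta$ uniform, outputs $\phi$ satisfying $\max_j|\phi_j-\theta_j|\le\varepsilon$ with probability at least $d^{-2}$. Then*
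$$Q\ge\Big(\frac{1-\gamma}{1+\gamma}-o(1)\Big)\frac{d\log d}{\pi\varepsilon}.$$

*Proof.* Put $\lambda=\varepsilon d^{\gamma-1}$, $\alpha=\Gamma((1+\gamma)\varepsilon)$, and $K=1/\Gamma(\gamma\varepsilon)$. For $x\in\mathbb T$, define
$$A_x(g,h)=\mathbf E_s\,1_{|s-x|\le\varepsilon}\,\overline{g(e^{is})}h(e^{is}),\qquad C=\{t:|t-x|>(1+\gamma)\varepsilon\}.$$
Since $P(t)$ decreases in $|t|$, we have $\mathbf E_tP(t-s)1_C(t)\ge\alpha$ for every $s$.

Apply Lemma 1.3 and integrate over $|s-x|\le\varepsilon$. The weight on $|h(Re^{it})|^2$ becomes
$$K^{1_C(t)}\,\mathbf E_s1_{|s-x|\le\varepsilon}P(t-s).$$
This is at most $1$ off $C$, and at most $K\Gamma(\gamma\varepsilon)=1$ on $C$. Thus $A_x(h,h)\le\|h\|_\nu^2$ for the constant function $\nu=K^{-\alpha}$. As $A_x$ is positive semidefinite, it satisfies the hypothesis of Lemma 4.2.

The success probability is $\sum_y(\bigotimes_jA_{\phi_j(y)})(\psi_y,\psi_y)$. Hence $d^{-2}\le e^{2\lambda Q}K^{-\alpha d}$, that is,
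$$Q\ge\frac{\alpha d\log K}{2\lambda}-\frac{d^{1-\gamma}\log d}\varepsilon.$$
By (1), $\frac\alpha{2\lambda}=\frac{1-o(1)}{\pi(1+\gamma)\varepsilon}$ and $\log K\ge(1-\gamma-o(1))\log d$. ∎

*Proof of Theorem 1.2, part 2.* It suffices to treat Set. Fix $0<\gamma<1$. We use a $Q$-query algorithm for Set to estimate each phase of $D_\theta$.

First estimate all phases to within $1/(4d)$ using Proposition 2.2, with $O(d^2\log d)$ queries. After known shifts, we may assume $|\theta_j-2\pi j/d|\le1/(4d)$. Next estimate $\theta_d$ to within $\varepsilon$, with $O(1/\varepsilon)$ queries. Both steps succeed with constant probability. Since $d\varepsilon\to0$, they cost $o(d\log d/\varepsilon)$.

Now run the Set algorithm. Once $\varepsilon\le1/(4d)$, a correct output consists of $d$ clusters of diameter at most $1/(2d)$, separated by more than $5/d$ and in the correct cyclic order. Pick a point in each cluster, and guess which cluster belongs to $\theta_d$.

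With probability $1/d$, we then have points $\phi_j$ with $|\phi_j-\theta_j-\tau|\le\varepsilon$ for all $j$. Our estimate of $\theta_d$ determines $\tau$ to within $2\varepsilon$. We can therefore guess $\tau$ to within $\gamma\varepsilon$ with probability $\Omega(\gamma)$.

Altogether, we estimate every phase to within $(1+\gamma)\varepsilon$ with probability $\Omega(\gamma/d)$, which exceeds $d^{-2}$ for large $d$. Lemma 4.5 gives
$$Q\ge\Big(\frac{1-\gamma}{(1+\gamma)^2}-o(1)\Big)\frac{d\log d}{\pi\varepsilon}.$$
Since $\gamma$ is arbitrary, the claim follows. ∎

### 4.5 Bound with inverse queries

*Proof of Theorem 1.2, part 3.* We apply Ambainis's argument [Amb02] to the instances of Section 4.1, with every element of $B$ replaced by $5\varepsilon$.

Let $\mathcal X$ and $\mathcal Y$ be sets of inputs that the algorithm distinguishes with probability $2/3$. Join $x\in\mathcal X$ to $y\in\mathcal Y$ when they differ in one phase. Suppose the degrees on the two sides are $\ell$ and $\ell'$, so there are $E=\sqrt{\ell\ell'|\mathcal X||\mathcal Y|}$ edges.

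Let $\varphi_x$ be the current state on input $x$. The sum of $|\langle\varphi_x,\varphi_y\rangle|$ over edges starts at $E$ and must end at most $\frac{2\sqrt2}3E$. A query in either direction changes one term by at most $5\varepsilon\|\Pi_j\varphi_x\|\|\Pi_j\varphi_y\|$, where $\Pi_j$ projects onto the index at which $x$ and $y$ differ. By Cauchy–Schwarz, the sum changes by at most $5\varepsilon\sqrt{|\mathcal X||\mathcal Y|}$. So $Q=\Omega(\sqrt{\ell\ell'}/\varepsilon)$.

For $\mathrm{Th}(n,k)$, the degrees are $n-k+1$ and $k$. This proves the bound for Count and Multiset. For Set, take the block inputs with $|u|=\lceil r/2\rceil-1$ and those with $|u|=\lceil r/2\rceil$. The degrees are at least $rb/2$ and $r/2$, which gives $\Omega(\sqrt{dm}/\varepsilon)$. ∎
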